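# Sharp Limits on the Consistency of Loss-Calibrated Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regularity a parametric model needs for loss-calibrated and naive variational Bayes to be consistent. There are two sharp thresholds. First, in dimension $d\ge2$, local asymptotic normality does not make Gaussian approximations consistent, contrary to a claim of Jaiswal, Honnappa and Rao. The missing condition is a $\log\log$ moment of the log-likelihood away from the true parameter. Second, uniform local asymptotic normality can be replaced by an $r$-th moment bound on the score, $r\ge2$, exactly when $r>d$ for Gaussian families and $r>d-1$ for the mean-field family. At the critical exponent we construct smooth, nearly Gaussian location models whose exact posterior satisfies the Bernstein–von Mises theorem, while the variational posteriors converge almost surely to the true parameter plus any prescribed vector.

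## 1 Introduction

This paper asks how far the consistency of *loss-calibrated variational Bayes* (LCVB) extends. A decision maker observes $X_1,\dots,X_n$, drawn independently from a density $p_{\theta_0}$ with $\theta_0\in\mathbb R^d$, and pays $G(a,\theta_0)$ for an action $a\in\mathcal A$. With prior $\pi$ and posterior $\pi_n$, the Bayes decision minimizes $\int G(a,\theta)\,d\pi_n$. *Naive variational Bayes* (NVB) replaces $\pi_n$ by its Kullback–Leibler projection onto a tractable family $\mathcal Q$. LCVB, which originates in [9], solves
$$
\min_{a\in\mathcal A}\ \max_{q\in\mathcal Q}\ \mathcal F_n(a,q),\qquad \mathcal F_n(a,q):=-\mathrm{KL}(q\|\pi_n)+\int\log G(a,\theta)\,dq. \tag{1}
$$

Jaiswal, Honnappa and Rao [6], building on Wang and Blei [16], state that both methods are almost surely consistent under a uniform form of local asymptotic normality (LAN). Their argument bounds the optimal divergence and then transfers consistency from the posterior. The exact posterior needs less than uniform LAN. Its Bernstein–von Mises theorem rests on differentiability in quadratic mean and the existence of tests, in every dimension [12]. One would like the variational methods to need no more.

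Other general consistency results assume integrability of the log-likelihood. The working condition in [1, 18] is that $\int\mathrm{KL}(P_{\theta_0}\|P_\theta)\,dq$ be small for some $q\in\mathcal Q$, and [7] extends this approach to risk-sensitive and loss-calibrated decisions. Knoblauch [8] assumes a finite expected log-likelihood at every parameter. Nguyen et al. [11] study consistency under a bounded divergence, with sufficient conditions that include an integrable global bound on the Hessian. The examples of inconsistency known to us involve latent variables [15, 17] or a growing number of parameters [3]. Our models are i.i.d., well specified and of fixed dimension, and they have no latent variables.

We prove one sufficiency result and two matching lower bounds.

* Proposition 3.1 gives almost sure consistency under Wald's classical identifiability condition. Near $\theta_0$ it needs either uniform LAN or a score moment of order above an explicit index of the family. Away from $\theta_0$, Gaussian families need only a $\log\log$ moment where the earlier conditions give a first moment. The mean-field family needs nothing further.
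* Proposition 4.1 shows that the $\log\log$ moment cannot be weakened when $d\ge2$. The example satisfies all the assumptions of [6], so the main results there are false as stated for the diagonal and full-covariance Gaussian families.
* Proposition 4.2 shows that the index is exact. In particular, bounded Fisher information is a sufficient local condition for Gaussian families only when $d=1$, and for the fully factorized family only when $d\le2$. Mixtures with $2^n$ components do not repair the failure.

Section 2 defines the methods and the families. Sections 3 and 4 contain the consistency and inconsistency results for the approximate posterior. Section 5 transfers them to decisions, and Section 6 applies them to a newsvendor problem. The proofs are in the appendix.

## 2 Decision-theoretic Variational Bayes

The densities $p_\theta(x)$ are positive, jointly measurable and continuous in $\theta\in\mathbb R^d$. Probabilities and expectations refer to $P_{\theta_0}$ unless indicated. We write $\varphi$ for the standard normal density on $\mathbb R^d$, and
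$$
\lambda(x,\theta)=\log\frac{p_\theta(x)}{p_{\theta_0}(x)},\qquad \Lambda_n(\theta)=\sum_{i=1}^n\lambda(X_i,\theta).
$$
Positive constants $c,C$ may change from line to line.

### 2.1 The NVB and LCVB Decision Rules

**Assumption 2.1.** The set $\mathcal A\subset\mathbb R^s$ is compact, $G$ is jointly continuous, and $0<\inf G\le\sup G<\infty$.

The NVB approximate posterior $q^*$ minimizes $\mathrm{KL}(q\|\pi_n)$ over $\mathcal Q$, and the NVB decision $a_{\rm NV}$ minimizes $\int G(a,\theta)\,dq^*$. The LCVB approximate posterior $q_a^*$ maximizes $\mathcal F_n(a,\cdot)$, and the LCVB decision $a_{\rm LC}$ solves the outer problem in (1). As in [6], we study global optima.

### 2.2 The Variational Families

Let $\mathcal Q_{\rm iso}\subset\mathcal Q_{\rm diag}\subset\mathcal Q_{\rm full}$ be the nondegenerate Gaussians with scalar, diagonal and arbitrary covariance. Let $\mathcal Q_{\rm MF}$ contain all densities that factorize over a fixed partition of the coordinates into blocks of sizes $d_1\ge\dots\ge d_m$. Define the index
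$$
k(\mathcal Q)=\begin{cases}d,&\text{for the three Gaussian families},\\ d-d_1,&\text{for }\mathcal Q_{\rm MF}.\end{cases}
$$
The fully factorized family has index $d-1$. With a single block the index is $0$ and $q^*$ is the exact posterior.

For $\kappa>0$, the set of nearly optimal approximations is
$$
\mathcal Q_n^\kappa=\Big\{q\in\mathcal Q:\ \mathrm{KL}(q\|\pi_n)<\infty,\ \ \mathrm{KL}(q\|\pi_n)\le\inf_{q'\in\mathcal Q}\mathrm{KL}(q'\|\pi_n)+\kappa\Big\}.
$$
If $\kappa\ge\log(\sup G/\inf G)$, this set contains $q^*$ and every $q_a^*$. These optimizers exist whenever the infimum is finite. Indeed, sublevel sets of the divergence are weakly compact, and each of the four families contains its absolutely continuous weak limits.

**Definition 2.1.** Variational Bayes (VB) *converges to* $\theta_1$ if, almost surely, for all $\kappa,\eta>0$ the set $\mathcal Q_n^\kappa$ is eventually nonempty and
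$$
\sup_{q\in\mathcal Q_n^\kappa}q(|\theta-\theta_1|\ge\eta)\to0 .
$$
VB is *consistent* if it converges to $\theta_0$.

The definition covers NVB and LCVB together, for every loss satisfying Assumption 2.1.

## 3 Consistency of the Approximate Posterior

**Assumption 3.1.** The prior density is continuous, and $ce^{-C|\theta|^2}\le\pi(\theta)\le M$.

The lower bound keeps $\mathrm{KL}(q\|\pi)$ finite for Gaussian $q$.

**Assumption 3.2.** Almost surely, $n^{-1}\sup_\theta\Lambda_n(\theta)\to0$ and, for every $\eta>0$,
$$
\limsup_{n\to\infty}\ n^{-1}\sup_{|\theta-\theta_0|\ge\eta}\Lambda_n(\theta)<0 .
$$

This is the conclusion of Wald's argument [14], and it makes the maximum likelihood estimator (MLE) strongly consistent. It bounds the likelihood only from above. The remaining conditions control how small the likelihood can be. Two are local, and either will suffice.

**(LAN)** There are a positive definite matrix $I_0$ and a tight sequence $\Delta_n$ such that, for every compact $H\subset\mathbb R^d$,
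$$
\sup_{h\in H}\Big|\Lambda_n(\theta_0+h/\sqrt n)-h^\top I_0\Delta_n+\tfrac12h^\top I_0h\Big|\to0\quad\text{in probability}.
$$

**(M$_r$)**, for $r\ge1$. On a neighborhood of $\theta_0$, the map $\theta\mapsto p_\theta(x)$ is continuously differentiable and $\mathbb E_\theta|\nabla_\theta\log p_\theta(X)|^r$ is bounded.

Condition (LAN) is the form used in [6], and (M$_2$) says that the Fisher information is locally bounded. The last condition is global. For $K>0$ put
$$
D_K(x)=\int\max\{-\lambda(x,\theta),0\}\,e^{-K|\theta-\theta_0|^2}\,d\theta .
$$

**(LL)** For some $K$, $\ \mathbb E\log\log\big(e+D_K(X_1)\big)<\infty$.

For comparison, if $\int\mathrm{KL}(P_{\theta_0}\|P_\theta)\,dq$ is finite for even one Gaussian $q$, then $\mathbb E D_K(X_1)<\infty$ for large $K$.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that either (LAN) holds, or (M$_r$) holds for some $r>k(\mathcal Q)$. Then VB is consistent in each of the following cases.*

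1. *$\mathcal Q=\mathcal Q_{\rm MF}$.*
2. *$\mathcal Q$ is one of the Gaussian families and (LL) holds.*
3. *$\mathcal Q=\mathcal Q_{\rm iso}$, $D_K(X_1)<\infty$ almost surely for some $K$, and $\pi(\theta)\le Me^{-\beta|\theta|}$ for some $\beta>0$.*

In the first two cases we show that the optimal objective is $o(n)$, following the strategy of [1, 18], but with bounds on the sample path in place of expectations. The third case includes the entire Gaussian family when $d=1$. It assumes no moment of $D_K$, and its proof compares each candidate with a narrower Gaussian centered at $\theta_0$.

## 4 Inconsistency of the Approximate Posterior

### 4.1 The log log Moment Is Necessary

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $0$ on $\{4\le|\theta|\le5\}$ and equals $1$ outside $\{3<|\theta|<6\}$. Fix a law $\nu$ on $[e,\infty)$. An observation is a triple $X=(Y,T,U)$, where $Y\sim\mathcal N(\theta,I)$ is independent of $(T,U)$, $T\sim\nu$, and $U\in\{0,1\}$ satisfies
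$$
P_\theta(U=1\mid T)=\tfrac12w(T,\theta),\qquad w(T,\theta)=\zeta(\theta)+(1-\zeta(\theta))e^{-T}. \tag{2}
$$
For $|\theta|\le3$ the likelihood is exactly that of the Gaussian location model.

**Proposition 4.1.** *Let $d\ge2$ and $|\theta_0|\le1$, and let Assumption 3.1 hold.*

1. *Model (2) satisfies Assumption 3.2, (LAN), and (M$_r$) for every $r$. The MLE eventually equals the sample mean $\bar Y_n$. Also $D_1(X)\le C_d(1+|Y|+T)$, where $C_d$ depends only on $d$.*
2. *Let $\mathcal Q$ be $\mathcal Q_{\rm diag}$ or $\mathcal Q_{\rm full}$, and suppose $\mathbb E\log\log T=\infty$. Almost surely, there is a subsequence along which, for every $\kappa$,*
$$
\sup_{q\in\mathcal Q_n^\kappa}q(|\theta|\le2)\to0 . \tag{3}
$$
*If $P(\log\log T>u)=u^{-1/2}$ for $u\ge1$, then (3) holds along the full sequence.*

One observation with large $T$ can make the likelihood extremely small on an annulus surrounding $\theta_0$. A Gaussian inside the annulus must be narrow in all $d$ directions to avoid it. A Gaussian outside need only be narrow in one direction. When $T$ is large enough, the entropy saved outweighs the information in the whole sample.

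**Corollary 4.1.** *Let $d\ge2$, and let $\psi\ge0$ be nondecreasing with $\psi(t)=o(\log\log t)$. Proposition 3.1(2) becomes false if (LL) is replaced by $\mathbb E\psi(D_1(X_1))<\infty$.*

Consistency is also not monotone in the family. Take a Gaussian prior and $\mathbb E\log\log T=\infty$ in model (2). Along the chain $\mathcal Q_{\rm iso}\subset\mathcal Q_{\rm diag}\subset\mathcal Q_{\rm MF}$, the first and third families are consistent and the second is not.

### 4.2 The Moment Threshold Is Exact

The preceding example needs very heavy tails. The next one is a location family with sub-Gaussian tails, and VB fails at every value of the parameter.

**Proposition 4.2.** *Let $\mathcal Q$ be any of the four families with $k=k(\mathcal Q)\ge2$. For every $v\in\mathbb R^d$ and $\varepsilon>0$ there are a positive $C^\infty$ density $f$ on $\mathbb R^d$ and a number $c_f\in[1,1+\varepsilon]$ such that*

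* *$f\le c_f\varphi$, with equality outside a set of Lebesgue measure at most $\varepsilon$;*
* *$\int|\nabla\log f-\nabla\log\varphi|^kf\le\varepsilon$.*

*In the model $p_\theta(x)=f(x-\theta)$, the following hold for every $\theta_0$ and every prior satisfying Assumption 3.1.*

1. *Assumption 3.2, (M$_k$) and (LL) hold. The model is differentiable in quadratic mean. The MLE and the exact posterior are strongly consistent, and the posterior satisfies the Bernstein–von Mises theorem.*
2. *VB converges to $\theta_0+v$. This remains true if, at sample size $n$, the family $\mathcal Q$ is replaced by all mixtures of at most $2^n$ of its members.*

To build $f$ we lower $\log\varphi$ by a large amount on a very thin set. The exact posterior simply assigns little mass to the resulting wells in the likelihood. A member of $\mathcal Q$ cannot avoid them without a prohibitive loss of entropy, so it responds to their average depth, which we are free to design. For Gaussians the wells surround points. For product measures they surround planes of dimension $d_1$. In both cases the codimension is $k$, and a well of codimension $k\ge2$ can contribute arbitrarily little to the $k$-th moment of the score, whatever its depth. The idea of using many small holes to produce a macroscopic term is borrowed from homogenization [2].

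**Corollary 4.2.** *Fix $r\ge2$ and one of the four families. VB is consistent in every model satisfying Assumptions 3.1 and 3.2, (LL) and (M$_r$) if and only if $r>k(\mathcal Q)$.*

This follows from Propositions 3.1 and 4.2, because (M$_k$) implies (M$_r$) for $r\le k$. The condition $r>d$ also appears in the theory of maximum likelihood of Ibragimov and Has'minskii [5], where it likewise controls the oscillation of the likelihood.

Differentiability in quadratic mean gives the LAN expansion along every convergent sequence $h_n$ [12, Theorem 7.2]. Proposition 4.2 therefore also shows that the supremum in (LAN) cannot be dropped.

## 5 Consistency and Inconsistency of Decisions

**Proposition 5.1.** *Let Assumption 2.1 hold.*

1. *If VB converges to $\theta_1$, then almost surely every limit point of $a_{\rm NV}$ and of $a_{\rm LC}$ minimizes $G(\cdot,\theta_1)$.*
2. *In Proposition 4.1(2), take $\mathcal A=[0,1]$ and*
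$$
G(a,\theta)=1+\big(a-\min\{1,(|\theta|-1)^+\}\big)^2 .
$$
*The true optimal action is $0$. Along any sequence on which (3) holds, $a_{\rm NV}$ and $a_{\rm LC}$ converge to $1$, the worst action.*

Thus both thresholds govern the decisions too, and loss calibration moves neither.

The example in part 2 meets Assumptions 3.1–3.4 and 4.1 of [6]; we use the statements and numbering of the November 2019 arXiv version. The prior is bounded, continuous and positive. The loss is bounded and Lipschitz, and $\mathcal A$ is compact. The LAN expansion at $\theta_0$ is eventually exact, with $\Delta_n=\sqrt n(\bar Y_n-\theta_0)$. The family contains the Gaussians centered at the MLE with covariance $I/n$, whose rescaled entropy is positive and finite.

Hence Proposition 3.1, Corollary 3.1 and Propositions 4.1–4.3 of [6] need a further hypothesis. The gap is in Lemma A.3 there, whose proof omits the integral of the log-likelihood ratio over the complement of a compact set. With a Gaussian prior, our example also satisfies the prior mass, testability and LAN conditions in [16, Assumption 1].

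## 6 A Newsvendor Example

Let $\mathcal Q$ be a Gaussian family with $d\ge2$, or the fully factorized family with $d\ge3$. A vendor stocks $d$ products. The demand for product $j$, as a fraction of its market, is $\xi_j=\sigma(\theta_j+Z_j)$. Here $\sigma$ is the logistic function and $Z$ has the density $f$ of Proposition 4.2. Observing the demands is equivalent to observing $\theta+Z$. With a unit fixed cost, holding cost $h>0$ and shortage cost $b>0$,
$$
G(a,\theta)=1+\sum_{j=1}^d\mathbb E_\theta\big[h(a_j-\xi_j)^++b(\xi_j-a_j)^+\big],\qquad a\in[0,1]^d .
$$
Assumption 2.1 holds. The unique optimal order is $a_j=\sigma(\theta_j+z_j)$, where $z_j$ is the $b/(b+h)$ quantile of $Z_j$. By Proposition 5.1, almost surely,
$$
a_{{\rm Bayes},j}\to\sigma(\theta_{0,j}+z_j),\qquad a_{{\rm NV},j},\ a_{{\rm LC},j}\to\sigma(\theta_{0,j}+z_j+v_j).
$$
If the $v_j$ are very negative, both variational rules run out of stock with limiting probability close to one. This happens although the model is correctly specified and is within total variation distance $\varepsilon$ of a logit-normal model.

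## A Proof of Proposition 3.1

Translate so that $\theta_0=0$. This changes only the constants in the conditions on the prior. Put $\delta_n=n^{-3}$ and $S_n=[-\delta_n,\delta_n]^d$. The first lemma extracts an almost sure bound from (LAN), which holds only in probability.

**Lemma A.1.** *Under (LAN), $\sup_{S_n}|\Lambda_n|=o(n)$ almost surely.*

*Proof.* Let $\|\cdot\|_\delta$ be the supremum norm on $[-\delta,\delta]^d$. Put $\lambda_i=\lambda(X_i,\cdot)$, and let $\lambda_i'$ be independent copies. By (LAN) there is an $R$ such that $P(\|\Lambda_N\|_{N^{-1/2}}>R)\le1/8$ for large $N$.

Lévy's inequality [10, Proposition 2.3] states that independent symmetric elements $Y_i$ of a separable Banach space satisfy $P(\max_i\|Y_i\|>t)\le2P(\|\sum_iY_i\|>t)$. Therefore
$$
P\Big(\max_{i\le N}\|\lambda_i-\lambda_i'\|_{N^{-1/2}}>2R\Big)\le\tfrac12 .
$$
By independence, $P(\|\lambda_1-\lambda_1'\|_{N^{-1/2}}>2R)\le1/N$. Continuity in $\theta$ gives $P(\|\lambda_1'\|_{N^{-1/2}}\le1)\ge1/2$ for large $N$, so
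$$
P(\|\lambda_1\|_{N^{-1/2}}>2R+1)\le2/N .
$$

Take $N=n^6$. By Borel–Cantelli, $\max_{i\le n}\|\lambda_i\|_{\delta_n}\le2R+1$ eventually. For each fixed $\delta>0$, the strong law then gives
$$
\limsup_n n^{-1}\|\Lambda_n\|_{\delta_n}\le\mathbb E\min\{2R+1,\|\lambda_1\|_\delta\}.
$$
The right side tends to $0$ with $\delta$. ∎

The next lemma is a quantitative relative of the fact that Sobolev functions are regular on large product sets [13].

**Lemma A.2.** *Let $0\le k\le d$, and let (M$_r$) hold with $r>k$. Almost surely, for large $n$ there is a set $A_n\subset[-\delta_n,\delta_n]^{d-k}$, with at least half the volume of that cube, such that $\Lambda_n\ge-r\log2$ on $A_n\times[-\delta_n,\delta_n]^k$. When $k=d$, this product set is $S_n$.*

*Proof.* Write $\theta=(u,y)\in\mathbb R^{d-k}\times\mathbb R^k$, $V=[-\delta_n,\delta_n]^k$ and $F_x(\theta)=p_\theta(x)^{1/r}$. Let $dx$ denote the dominating measure. Condition (M$_r$) says that $\int|\nabla F_x(\theta)|^r\,dx\le C$ near $0$.

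Fix $u\in[-\delta_n,\delta_n]^{d-k}$. Integrating along a segment gives $\int|F_x(u,0)-F_x(0,0)|^r\,dx\le C\delta_n^r$. Since $r>k$, Morrey's inequality gives
$$
\sup_{y\in V}|F_x(u,y)-F_x(u,0)|^r\le C\delta_n^{r-k}\int_V|\nabla_yF_x(u,y)|^r\,dy .
$$
Integrate this over $x$. It follows that
$$
\omega(x,u):=\sup_{y\in V}\Big|\frac{F_x(u,y)}{F_x(0,0)}-1\Big|\quad\text{satisfies}\quad\mathbb E\,\omega(X_1,u)^r\le C\delta_n^r .
$$

Let $A_n$ be the set of $u$ in the cube with $\sum_{i\le n}\omega(X_i,u)\le1/2$. By Markov's inequality and Fubini's theorem, the expected fraction of the cube outside $A_n$ is at most $Cn\delta_n=Cn^{-2}$. By Borel–Cantelli this fraction is eventually at most $1/2$. On $A_n\times V$ we have $e^{\Lambda_n/r}\ge\prod_i(1-\omega(X_i,u))\ge1/2$. ∎

*Proof of Proposition 3.1.* All statements below hold almost surely for large $n$. Let $\bar\Lambda_n=\sup_\theta\Lambda_n(\theta)$, so that $0\le\bar\Lambda_n=o(n)$. Up to a term independent of $q$, the divergence $\mathrm{KL}(q\|\pi_n)$ equals
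$$
J_n(q)=\mathrm{KL}(q\|\pi)+\int(\bar\Lambda_n-\Lambda_n)\,dq .
$$
By Assumption 3.2, for each $\eta>0$ there is a $c>0$ with
$$
\int(\bar\Lambda_n-\Lambda_n)\,dq\ge cn\,q(|\theta|\ge\eta)\quad\text{for all }q. \tag{4}
$$
In cases 1 and 2 it therefore suffices to show that $\inf_{\mathcal Q}J_n=o(n)$.

*Case 1.* Under (LAN), take $q$ uniform on $S_n$. Under (M$_r$), take $q$ uniform on the set in Lemma A.2, with $u$ the largest block and $k=d-d_1$. In both cases $q\in\mathcal Q_{\rm MF}$, $\mathrm{KL}(q\|\pi)=O(\log n)$, and the second term of $J_n(q)$ is $o(n)$.

For the Gaussian families $k(\mathcal Q)=d$, so either lemma gives
$$
\sup_{S_n}(\bar\Lambda_n-\Lambda_n)=o(n). \tag{5}
$$

*Case 2.* Fix $\epsilon>0$ and take $q=\mathcal N(0,e^{-2\epsilon n}I)$. Then $\mathrm{KL}(q\|\pi)\le d\epsilon n+C$. Outside $S_n$,
$$
q(\theta)e^{K|\theta|^2}\le\exp\big\{d\epsilon n-(e^{2\epsilon n}/2-K)n^{-6}\big\}\le\exp(-2e^{\epsilon n}).
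$$
By (LL) and Borel–Cantelli, $\max_{i\le n}D_K(X_i)\le\exp(e^{\epsilon n})$. Hence $\int_{S_n^c}(-\Lambda_n)\,dq\le n\exp(-e^{\epsilon n})$. Together with (5), this gives $J_n(q)\le d\epsilon n+o(n)$. Let $\epsilon\downarrow0$ along a sequence.

*Case 3.* A Gaussian $\mathcal N(0,s^2I)$ with $s^2\le1/(2K)$ has finite objective, so $\mathcal Q_n^\kappa$ is nonempty. Put $\Phi_n=\log(M/\pi)+\bar\Lambda_n-\Lambda_n\ge0$. For $q=\mathcal N(\mu,s^2I)$,
$$
J_n(q)=-d\log s+\int\Phi_n\,dq+\text{const}.
$$
Given such a $q$ in $\mathcal Q_n^\kappa$, set
$$
L=1+|\mu|+s,\qquad t=L^2/\delta_n^2\ge n^6,\qquad q'=\mathcal N\big(0,(s/t)^2I\big).
$$
If $|\theta|\ge\delta_n$, then $|\theta-\mu|\le\sqrt t\,|\theta|$. Using also $\delta_n^2t\ge s^2$, we get
$$
\log\frac{q'(\theta)}{q(\theta)}\le d\log t-\frac{(t^2-t)|\theta|^2}{2s^2}\le d\log t-\frac t4\le-\log2 .
$$
Thus $q'\le q/2$ outside $S_n$. By (5),
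$$
-\kappa\le J_n(q')-J_n(q)\le2d\log L+o(n)-\tfrac12\int\Phi_n\,dq,
$$
where the $o(n)$ term does not depend on $q$.

Now $\int|\theta|\,dq\ge\max\{|\mu|,s/2\}\ge(L-1)/3$. The tail condition on $\pi$ and (4) give
$$
\int\Phi_n\,dq\ge\beta(L-1)/3+cn\,q(|\theta|\ge\eta).
$$
Since $2d\log L-\beta(L-1)/6$ is bounded above, $q(|\theta|\ge\eta)=o(1)$ uniformly over $\mathcal Q_n^\kappa$. ∎

## B Proofs of Proposition 4.1 and Corollary 4.1

Let $\mathbb A=\{4\le|\theta|\le5\}$.

**Lemma B.1.** *If $q$ is Gaussian and $\sigma^2$ is the largest eigenvalue of its covariance, then*
$$
q(|\theta|\le2)\le4e^{25/(2\sigma^2)}q(\mathbb A).
$$

*Proof.* Write $\theta=\theta_\perp+y\mathbf e$, where $\mathbf e$ is a unit eigenvector for $\sigma^2$ and $\theta_\perp\perp\mathbf e$. Under $q$, the coordinate $y\sim\mathcal N(\mu,\sigma^2)$ is independent of $\theta_\perp$. Orient $\mathbf e$ so that $\mu\ge0$.

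Fix $\theta_\perp$ with $|\theta_\perp|\le2$. The corresponding line meets the ball $\{|\theta|\le2\}$ in a subset of $[-2,2]$. It meets $\mathbb A$ in a set containing $[\alpha,\alpha+1]$, where $\alpha=(16-|\theta_\perp|^2)^{1/2}\in[3,4]$. For $x\in[-2,2]$ and $y\in[\alpha,\alpha+1]$,
$$
(y-\mu)^2-(x-\mu)^2=y^2-x^2-2\mu(y-x)\le25 .
$$
So the conditional probability of $[-2,2]$ is at most $4e^{25/(2\sigma^2)}$ times that of $[\alpha,\alpha+1]$. Integrate over $\theta_\perp$. ∎

*Proof of Proposition 4.1.* We have
$$
\Lambda_n(\theta)=\tfrac n2|\bar Y_n-\theta_0|^2-\tfrac n2|\bar Y_n-\theta|^2+R_n(\theta),
$$
$$
R_n(\theta)=\sum_{i\le n}\big[U_i\log w(T_i,\theta)+(1-U_i)\log(2-w(T_i,\theta))\big].
$$
The function $R_n$ vanishes outside $\{3<|\theta|<6\}$, and its $i$-th term lies between $-U_iT_i$ and $\log2$. This gives (LAN), (M$_r$) and the bound on $D_1$. It also gives
$$
\limsup_n n^{-1}\sup_{|\theta|\ge3}\Lambda_n(\theta)\le-2+\log2<0 .
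$$
Assumption 3.2 and the claim about the MLE follow, which proves part 1.

For part 2, put $u_n=\max_{i\le n}U_i\log\log T_i$. Under $P_{\theta_0}$, the variable $U$ is a fair coin independent of $T$. If $\mathbb E\log\log T=\infty$, the second Borel–Cantelli lemma gives $\limsup_n u_n/n=\infty$ almost surely. For the particular law in the statement, $P(u_n\le n^{3/2})\le\exp(-n^{1/4}/2)$, so $u_n/n\to\infty$ almost surely. It remains to prove (3) along any sequence on which $u_n/n\to\infty$.

Let $T^*=\max_{i\le n}U_iT_i=\exp(e^{u_n})$. Up to a term independent of $q$, the objective is
$$
J_n(q)=\mathrm{KL}(q\|\pi)+\int\Big(\tfrac n2|\bar Y_n-\theta|^2-R_n(\theta)\Big)dq .
$$
Consider
$$
q^\circ=\mathcal N\big((7,0,\dots,0),\operatorname{diag}(s^2,1,\dots,1)\big),\qquad s^2=\frac1{2\log T^*}.
$$
Then $q^\circ(|\theta|<6)\le e^{-1/(2s^2)}=1/T^*$. Since $-R_n\le nT^*$, we get $\int(-R_n)\,dq^\circ\le n$. Also $\mathrm{KL}(q^\circ\|\pi)\le u_n/2+C$. Thus every $q\in\mathcal Q_n^\kappa$ satisfies
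$$
J_n(q)\le u_n/2+Cn+\kappa=(1/2+o(1))u_n .
$$

In the other direction, $R_n\le n$ everywhere and $R_n\le n-T^*$ on $\mathbb A$. With $\sigma$ as in Lemma B.1, boundedness of the prior gives
$$
J_n(q)\ge\max\{0,-d\log\sigma-C\}+T^*q(\mathbb A)-n .
$$
Compare the two bounds and use $d\ge2$. Eventually, for all $q\in\mathcal Q_n^\kappa$,
$$
q(\mathbb A)\le u_n\exp(-e^{u_n}),\qquad\sigma^{-2}\le e^{(1/d+o(1))u_n}\le e^{2u_n/3}.
$$
Lemma B.1 now gives $q(|\theta|\le2)\le4u_n\exp\big(\tfrac{25}2e^{2u_n/3}-e^{u_n}\big)\to0$. ∎

*Proof of Corollary 4.1.* Choose increasing $t_j$ with $\log\log t_j\ge2^j$ and $\psi(2C_dt_j)\le2^{-j}\log\log t_j$. Let $\nu(\{t_j\})$ be proportional to $1/\log\log t_j$. Then $\mathbb E\log\log T=\infty$, while
$$
\mathbb E\psi(D_1(X_1))\le\mathbb E\psi\big(2C_d(1+|Y|)\big)+\mathbb E\psi(2C_dT)<\infty .
$$
Apply Proposition 4.1. ∎

## C Proof of Proposition 4.2

We construct $W\ge0$ with very small support that acts on members of $\mathcal Q$ much as $e^{|x|^2}$ does. We then take $f(z)\propto\varphi(z)e^{-W(z+v)}$.

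In the Gaussian case, call $g:\mathbb R^d\to[0,\infty)$ a *test function* if it is $1$-Lipschitz. In the mean-field case, write $x=(x^1,\dots,x^m)$ in blocks. There a test function is a product $g(x)=\prod_jg_j(x^j)$ with measurable $0\le g_j\le1$. Both classes are invariant under translations and under $x\mapsto-x$. For a cube $R$, let $3R$ be the concentric cube with three times the side length.

**Lemma C.1.** *Let $k=k(\mathcal Q)\ge2$, let $R$ be an axis-parallel cube of side at most $1$, and let $\gamma,\epsilon>0$. There is a smooth $W\ge0$, supported in $3R$, such that*

* (a) $|\{W\ne0\}|\le\epsilon$ *and* $\|\nabla e^{-W/k}\|_{L^k}\le\epsilon$;
* (b) $\int W\le3^d\gamma|R|$;
* (c) $\int Wg\ge\gamma\int_Rg-\epsilon$ *for every test function $g$.*

*Proof.* By translation and scaling we may take $R=[0,1)^d$.

*Step 1: a periodic well.* For every $\tau>0$ there is a smooth $\mathbb Z^k$-periodic $\chi:\mathbb R^k\to[0,1]$, equal to $1$ near the origin, with
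$$
|\{\chi\ne0\}\cap[0,1)^k|\le\tau,\qquad\int_{[0,1)^k}|\nabla\chi|^k\le\tau .
$$
To see this, fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Periodize $\phi(\log|y|/\log\rho)$ for small $\rho$. This function is supported in $\{|y|\le\rho\}$, and its gradient integral is at most $C|\log\rho|^{1-k}$.

As $\alpha$ increases from $0$ to $1$, the mean of $-k\log(1-\alpha\chi)$ increases continuously from $0$ to $\infty$. So this mean can be given any positive value by the choice of $\alpha\in(0,1)$.

*Step 2: superposition.* Define an integer linear map $\Gamma:\mathbb R^d\to\mathbb R^k$. In the Gaussian case it is the identity. In the mean-field case,
$$
\Gamma x=(x^2-P_2x^1,\dots,x^m-P_mx^1),
$$
where $P_j$ selects the first $d_j$ coordinates of $x^1$. If $x$ is uniform modulo $1$, then so is $\Gamma x$.

In the mean-field case, this remains true *conditionally on any single block*. For the first block this is immediate. Given $x^j$ with $j\ge2$, the component $x^j-P_jx^1$ is uniform. Given $x^1$ as well, the remaining components are independent and uniform.

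Let $L$ and $N_1,\dots,N_L$ be positive integers, to be chosen in Step 3. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $R$ and is supported in $3R$. Once $N_l$ is chosen, take $\chi_l$ from Step 1 with a small $\tau_l$. Choose $\alpha_l$ so that
$$
H_l(x)=-k\log\big(1-\alpha_l\chi_l(N_l\Gamma x)\big)
$$
has mean $\gamma/L$. Put
$$
W_l(x)=-k\log\big(1-\alpha_l\psi(x)\chi_l(N_l\Gamma x)\big),\qquad W=\sum_{l=1}^LW_l .
$$
Then $W_l=H_l$ on $R$ and $0\le W_l\le H_l\mathbf 1_{3R}$, which proves (b). Moreover,
$$
|\{W_l\ne0\}|\le3^d\tau_l,\qquad\|\nabla e^{-W_l/k}\|_{L^k}\le C(1+N_l)\tau_l^{1/k}.
$$
Choose $\tau_l$, depending on $N_l$, to make both bounds at most $\epsilon/L$. The factors $e^{-W_l/k}$ lie in $(0,1]$, so the product rule gives (a).

*Step 3: choice of scales.* The function $H_l$ has mean $\gamma/L$ on every cell of the grid of mesh $1/N_l$. In the Gaussian case take $L=1$. A test function oscillates by at most $\sqrt d/N_1$ on a cell, so (c) holds once $N_1\ge\gamma\sqrt d/\epsilon$.

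A product function can avoid the wells at any one scale, so in the mean-field case we use many scales. The argument is an energy increment of the kind used for weak regularity [4]. Choose $L$ with $\gamma m/\sqrt L\le\epsilon/2$, and put $N_1=1$. Having constructed $H_l$, choose a multiple $N_{l+1}$ of $N_l$ such that $H_l$ oscillates by at most $\epsilon/(2L)$ on cells of mesh $1/N_{l+1}$. Do this for $l=1,\dots,L$.

Let $E_l$ denote averaging over cells of mesh $1/N_l$, so that $E_lg=\prod_jE_lg_j$. All integrals and norms in the rest of this step are over unit cubes. We have
$$
\int H_l\,E_lg=\frac\gamma L\int g,\qquad\Big|\int H_l(g-E_{l+1}g)\Big|=\Big|\int(H_l-E_{l+1}H_l)g\Big|\le\frac\epsilon{2L}.
$$
Since all factors lie in $[0,1]$, we have $|E_{l+1}g-E_lg|\le\sum_j|E_{l+1}g_j-E_lg_j|$. By the conditional uniformity in Step 2, the mean of $H_l$ given any one block is $\gamma/L$. Therefore
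$$
\Big|\int H_l(E_{l+1}g-E_lg)\Big|\le\frac\gamma L\sum_{j=1}^m\|E_{l+1}g_j-E_lg_j\|_{L^2}.
$$
The grids are nested, so orthogonality gives $\sum_l\|E_{l+1}g_j-E_lg_j\|_{L^2}^2\le1$. Sum over $l$ and apply the Cauchy–Schwarz inequality:
$$
\Big|\int_RWg-\gamma\int_Rg\Big|\le\frac\epsilon2+\frac{\gamma m}{\sqrt L}\le\epsilon .
$$
This implies (c). ∎

**Lemma C.2.** *For every $n\ge1$ there is a constant $B_n$ with the following property. If $q\in\mathcal Q$ and $\mathrm{KL}(q\|\mathcal N(y,I))\le n^3$ for some $y$, then there is a test function $g$ with $B_ng\le q$ and $\int B_ng\ge1-1/n$.*

*Proof.* For Gaussian $q$, the divergence bound forces every covariance eigenvalue to be at least $e^{-2n^3-1}$. This bounds the Lipschitz constant of $q$ by some $B_n$. Take $g=q/B_n$.

For $q=\prod_jq_j$, each factor has divergence at most $n^3$ from $\mathcal N(y^j,I)$. For $t>1$, the set $\{q_j>t\}$ has Lebesgue measure at most $1/t$, and hence $\mathcal N(y^j,I)$-measure at most $1/t$. The data processing inequality gives
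$$
q_j(\{q_j>t\})\le\frac{n^3+\log2}{\log t}.
$$
Choose $t$ to make this at most $1/(mn)$. Take $B_n=t^m$ and $g=\prod_j\min\{q_j/t,1\}$. ∎

**Lemma C.3.** *For every $\epsilon_0>0$ there is a smooth $W\ge0$ on $\mathbb R^d$ such that*
$$
\int_{\{W\ne0\}}e^{|x|^2}dx\le\epsilon_0,\qquad\|\nabla e^{-W/k}\|_{L^k}\le\epsilon_0, \tag{6}
$$
$$
\int W(x)\,e^{-|x|^2}(1+|x|)^{-d-1}\,dx<\infty, \tag{7}
$$
*and, for every $n\ge1$ and every test function $g$,*
$$
\int Wg\ge\int_{|x|^2\ge\log n}e^{|x|^2}g(x)\,dx-\frac1{B_n}. \tag{8}
$$

*Proof.* Divide each cube $z+[0,1)^d$, $z\in\mathbb Z^d$, into cubes of side $1/\lceil1+|z|\rceil$. Enumerate the resulting cubes as $R_1,R_2,\dots$, and put $\gamma_i=\sup_{R_i}e^{|x|^2}$. The family $\{3R_i\}$ is locally finite. On each $3R_i$, both $e^{|x|^2}$ and $1+|x|$ vary by at most a factor depending only on $d$.

Each $R_i$ meets $\{|x|^2\ge\log n\}$ for only finitely many $n$. Choose $\epsilon_i>0$ with $\epsilon_i\le2^{-i}\epsilon_0/\gamma_i$ and with $\epsilon_i\le2^{-i}/B_n$ for all those $n$. Let $W$ be the sum of the functions given by Lemma C.1 for the triples $(R_i,\gamma_i,\epsilon_i)$.

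Part (a) and the product rule give (6). Part (b) bounds the integral in (7) by $C\int(1+|x|)^{-d-1}dx$. Summing (c) over the cubes that meet $\{|x|^2\ge\log n\}$ gives (8). ∎

*Proof of Proposition 4.2.* Let $f(z)=c_f\varphi(z)e^{-W(z+v)}$, where $c_f$ is the normalizing constant. By (6), $1\le c_f\le(1-\epsilon_0)^{-1}$ and
$$
\int|\nabla\log f-\nabla\log\varphi|^kf\le c_f\int|\nabla W|^ke^{-W}\le c_f(k\epsilon_0)^k .
$$
The stated properties of $f$ follow for small $\epsilon_0$. Write $X_i=\theta_0+Z_i$, where the $Z_i$ have density $f$.

*Step 1: regularity of the model.* The last display and $f\le c_f\varphi$ give (M$_k$). Next,
$$
\sup_\theta\lambda(X_1,\theta)\le|Z_1|^2/2+W(Z_1+v),
$$
which is integrable because $We^{-W}\le1$. Set $\lambda(x,\infty)=-\infty$. As a neighborhood $V$ shrinks to a point $\theta\in\mathbb R^d\cup\{\infty\}$, monotone convergence gives $\mathbb E\sup_V\lambda(X_1,\cdot)\downarrow\mathbb E\lambda(X_1,\theta)$. The limit is $0$ at $\theta_0$ and lies in $[-\infty,0)$ elsewhere. Compactness and the strong law give Assumption 3.2. Thus the MLE is strongly consistent. So is the exact posterior, by Proposition 3.1 with one block.

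Also $-\lambda(X_1,\theta)\le|X_1-\theta|^2/2+W(X_1-\theta+v)$. With (7), this gives
$$
D_2(X_1)\le C(1+|Z_1|^2)+C\sup_y\,(1+|Z_1+v-y|)^{d+1}e^{|Z_1+v-y|^2-2|y|^2}\le Ce^{C|Z_1|^2},
$$
so (LL) holds.

The root density is continuously differentiable. The Fisher information is finite because $k\ge2$, and it is constant in $\theta$. These facts imply differentiability in quadratic mean [12, Lemma 7.6]. The information is nonsingular, since otherwise $f$ would be constant along some direction. The sample mean provides uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\eta$. Together with a prior that is continuous and positive at $\theta_0$, these are the hypotheses of [12, Theorem 10.1]. That theorem states that the posterior law of $\sqrt n(\theta-\theta_0)$ is within $o_P(1)$, in total variation, of a normal law with covariance the inverse Fisher information. This proves part 1.

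*Step 2: extreme observations.* Since $f\le c_f\varphi$, Borel–Cantelli gives $\max_{i\le n}|Z_i|\le2\sqrt{\log n}$ eventually, almost surely. The variable $e^{|Z_1|^2/2}(1+|Z_1|)^{-d-1}$ is integrable. The strong law then gives
$$
\sum_{i\le n}e^{|Z_i|^2}\le\Big(\sum_{i\le n}e^{|Z_i|^2/2}\Big)^2=O\big(n^2(\log n)^{d+1}\big). \tag{9}
$$

By (6), for each coordinate $j$, each sign and all large $u$,
$$
P(\pm Z_{1j}\ge u)\ge\int_{\pm z_j\ge u}\varphi\ -\ \epsilon_0e^{-u^2/2-(u-|v|)^2}\ge\frac cu\,e^{-u^2/2}.
$$
Fix $\eta>0$, and put $\tau=\eta/(2\sqrt d)$ and $\rho_n=\sqrt{2\log n}$. For large $n$,
$$
nP(\pm Z_{1j}\ge\rho_n-\tau)\ge ce^{\tau\rho_n}/\rho_n\ge2\log n .
$$
By Borel–Cantelli, eventually $\max_{i\le n}(\pm Z_{ij})\ge\rho_n-\tau$ for every $j$ and both signs. Any $t$ with $|t|\ge\eta$ has a coordinate of modulus at least $2\tau$. Hence, eventually,
$$
\max_{i\le n}|Z_i-t|\ge\rho_n+\tau\quad\text{for all }|t|\ge\eta. \tag{10}
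$$

*Step 3: an upper bound on the optimum.* Write $t=\theta-\theta_0-v$ and $\Pi_n(\theta)=\sum_{i\le n}W(Z_i-t)$. Up to a term independent of $q$, the divergence $\mathrm{KL}(q\|\pi_n)$ equals
$$
J_n(q)=\mathrm{KL}(q\|\pi)+\int\Big(\tfrac12\sum_{i\le n}|X_i-\theta|^2+\Pi_n(\theta)\Big)dq .
$$
Take $q^\circ=\mathcal N(\theta_0+v,I/\log n)$, which lies in all four families. Suppose $|z|\le2\sqrt{\log n}$ and $\log n\ge4$. Use (7) and substitute $u=|y|\sqrt{\log n}$:
$$
\begin{aligned}
\int W(z-t)\,dq^\circ&\le C(\log n)^{d/2}\sup_y\,(1+|z+y|)^{d+1}e^{|z+y|^2-|y|^2(\log n)/2}\\
&\le C(\log n)^{d+1}e^{|z|^2}\sup_{u\ge0}\,(1+u)^{d+1}e^{4u-u^2/4}.
\end{aligned}
$$
The last supremum is finite, and the other terms of $J_n(q^\circ)$ are $O(n)$. By (9),
$$
J_n(q^\circ)=O\big(n^2(\log n)^{2d+2}\big). \tag{11}
$$

*Step 4: a lower bound for every candidate.* Since $\pi(\theta)e^{-|X_1-\theta|^2/2}\le C\varphi(\theta-X_1)$,
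$$
J_n(q)\ge\mathrm{KL}(q\|\mathcal N(X_1,I))+\int\Pi_n\,dq-C .
$$
Put $A_n=n^2e^{2\tau\rho_n}$, which is at most $n^3$ for large $n$. We claim that, eventually, every $q\in\mathcal Q$ satisfies
$$
J_n(q)\ge A_n\big(q(|t|\ge\eta)-1/n\big)-n-C. \tag{12}
$$
This is immediate if $\mathrm{KL}(q\|\mathcal N(X_1,I))>n^3$. Otherwise take $g$ from Lemma C.2. For each $i$, apply (8) to the test function $x\mapsto g(X_i+v-x)$, and sum over $i$:
$$
\int\Pi_n\,dq\ge\int\sum_{i\le n}\mathbf 1\{|Z_i-t|^2\ge\log n\}\,e^{|Z_i-t|^2}\,B_ng(\theta)\,d\theta-n .
$$
By (10), the sum is at least $A_n$ on $\{|t|\ge\eta\}$. The integral of $B_ng$ over that set is at least $q(|t|\ge\eta)-1/n$. This proves (12).

For a mixture $q=\sum_{j\le N}w_jq_j$, the inequality $q\ge w_jq_j$ gives
$$
\sum_jw_j\mathrm{KL}(q_j\|\pi_n)=\mathrm{KL}(q\|\pi_n)+\sum_jw_j\mathrm{KL}(q_j\|q)\le\mathrm{KL}(q\|\pi_n)+\log N .
$$
The right side of (12) is affine in $q$. So (12) also holds for mixtures with $N\le2^n$, with the term $-n$ replaced by $-2n$.

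Combining this with (11), for either the original family or its mixtures,
$$
\sup_{q\in\mathcal Q_n^\kappa}q(|\theta-\theta_0-v|\ge\eta)\le\frac1n+O\Big((\log n)^{2d+2}e^{-2\tau\sqrt{2\log n}}\Big)\to0
$$
almost surely. Letting $\eta\downarrow0$ along a sequence proves part 2. ∎

## D Proof of Proposition 5.1

Take $\kappa=1+\log(\sup G/\inf G)$. The decision $a_{\rm LC}$ minimizes
$$
V_n(a)=\sup_{q\in\mathcal Q}\mathcal F_n(a,q)+\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_n).
$$
This function satisfies
$$
\inf_{q\in\mathcal Q_n^\kappa}\int\log G(a,\theta)\,dq\ \le\ V_n(a)\ \le\ \sup_{q\in\mathcal Q_n^\kappa}\int\log G(a,\theta)\,dq. \tag{13}
$$
For the lower bound, evaluate $\mathcal F_n$ along a sequence minimizing the divergence. For the upper bound, a member of $\mathcal Q_n^\kappa$ contributes at most $\int\log G\,dq$ to $V_n(a)$, and any other $q$ contributes at most $\log\inf G-1$.

In part 1 put $G_\infty(a)=G(a,\theta_1)$. In part 2 put $G_\infty(a)=1+(a-1)^2$, which equals $G(a,\theta)$ whenever $|\theta|\ge2$. By Assumption 2.1, together with Definition 2.1 or (3) respectively,
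$$
\sup_{q\in\mathcal Q_n^\kappa}\int\sup_{a\in\mathcal A}|G(a,\theta)-G_\infty(a)|\,dq\to0
$$
along the sequence in question. Hence $\int G(a,\theta)\,dq^*\to G_\infty(a)$ uniformly in $a$. Since $G$ is bounded away from zero, (13) also gives $V_n\to\log G_\infty$ uniformly. The limits are continuous and $\mathcal A$ is compact, so every limit point of either sequence of minimizers minimizes $G_\infty$. ∎
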